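# Bootstrap calibration of Gibbs posteriors at slow rates: overconfidence, its size, and a remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs posterior needs a learning rate, and the general posterior calibration (GPC) algorithm picks the one that gives a credible region its nominal coverage under the bootstrap. We ask what coverage the resulting highest posterior density region really has when the excess risk vanishes at a rate $n^{-\rho}$ with $\rho<1$, as is typical under 0–1 loss. Under standard conditions, the region is overconfident at high confidence levels in every such problem. As the nominal error $\alpha$ vanishes, the large-sample error lies between $\alpha^{\rho+o(1)}$ and $\alpha^{1/4+o(1)}$, and the exponent $1/4$ cannot be improved. At any fixed level, in linear classification with $q$ Gaussian features, the large-sample coverage is exponentially small in $q$. There the selected learning rate exceeds the oracle rate by an explicit limiting factor, about $2.498$ in the cube-root case. Running the algorithm at two subsample sizes restores exact asymptotic coverage in these classification problems, without knowledge of $\rho$.

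## 1 Introduction

A Gibbs posterior replaces the likelihood with a loss function, so it can describe uncertainty about a risk minimizer without a statistical model. The price is a learning rate, which sets the posterior's spread and which the loss does not determine. Martin and Syring (2022) recommend choosing it by the GPC algorithm of Syring and Martin (2019): estimate the coverage of the credible region by the bootstrap, and adjust the learning rate until that estimate is nominal. The method has done well in comparisons (Wu and Martin 2023), and recent work has made it faster (Tanaka 2024; Sugasawa 2026). Its usual justification is a normal approximation.

One of the main examples in Martin and Syring (2022), however, has no such approximation. The minimum clinically important difference (MCID) minimizes a 0–1 risk, and their Figure 2(b) shows that the learning rate it needs falls with the sample size. Their concentration theorem covers a whole scale of problems, with excess risk of order $n^{-\rho}$ for $\frac12<\rho\le1$, and the regular problems sit at the endpoint $\rho=1$. This suggests a question: *away from that endpoint, which learning rate does GPC find, and what coverage does it deliver?*

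The ordinary bootstrap is known to be inconsistent for the cube-root estimators of Kim and Pollard (1990); see Abrevaya and Huang (2005). Consistent replacements are given by Lee and Pun (2006) and Cattaneo et al. (2020), and Jun et al. (2015) study point estimators computed from tempered posteriors in this setting. These results do not determine the coverage of a calibrated credible region, or even the direction of its error. Indeed, for the MCID, Syring and Martin (2017) report simulated coverage between 0.89 and 0.91 at nominal level 0.90.

We show that GPC works on the right scale, $n^{\rho-1}$, but is overconfident in two ways. First, in every problem with $\rho<1$ satisfying the conditions below, a small nominal error $\alpha$ becomes an actual error of at least $\alpha^{\rho+o(1)}$, and the worst-case exponent is exactly $1/4$. Second, in Gaussian linear classification, coverage at any fixed level vanishes exponentially in the number of parameters. This happens even though the sample size tends to infinity first, so more data do not help. To our knowledge, both results are new.

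Section 2 gives the setup, Section 3 the main results, and Section 4 a remedy. Sections 5 and 6 discuss limitations and conclude. Proofs are in Appendix A.

## 2 Calibrated Gibbs posteriors

### 2.1 Problem setup

Let $T^n=(T_1,\dots,T_n)$ be iid from $P$, with empirical distribution $\mathbb P_n$. For a loss $\ell_\theta$ indexed by a compact set $\Theta\subset\mathbb R^q$, write $R(\theta)=P\ell_\theta$ and $R_n(\theta)=\mathbb P_n\ell_\theta$. The risk minimizer $\theta^\star$ is interior to $\Theta$, and $\hat\theta_n$ is any minimizer of $R_n$. We assume that $\hat\theta_n$ exists, and we make the usual measurability assumptions of empirical process theory.

The following conditions, with constants $a>2b>0$, are in force throughout.

**C1.** The class $\{\ell_\theta-\ell_{\theta^\star}\}$ is uniformly bounded and VC-subgraph. Its subclass with $|\theta-\theta^\star|\le\delta$ has an envelope $F_\delta$ with $PF_\delta^2\lesssim\delta^{2b}$.

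**C2.** $R(\theta)-R(\theta^\star)\gtrsim|\theta-\theta^\star|^a$ on $\Theta$.

**C3.** As $\delta\downarrow0$, locally uniformly in $h,h'\in\mathbb R^q$,
$$\delta^{-a}\{R(\theta^\star+\delta h)-R(\theta^\star)\}\to D(h),\qquad \delta^{-2b}P(\ell_{\theta^\star+\delta h}-\ell_{\theta^\star+\delta h'})^2\to d^2(h,h').$$
The limits are continuous, and $d(h,h')>0$ for $h\ne h'$.

**C4.** The prior $\Pi$ has a bounded density that is continuous and positive at $\theta^\star$.

The functions $D$ and $d$ are then homogeneous of degrees $a$ and $b$. These degrees correspond to the two exponents in Theorem 2 of Martin and Syring (2022). Put
$$\varepsilon_n=n^{-1/(2a-2b)},\qquad \rho=\frac{a}{2a-2b}\in(\tfrac12,1).$$
The estimation error has order $\varepsilon_n$, and the excess risk has order $\varepsilon_n^a=n^{-\rho}$.

### 2.2 Definition

The Gibbs posterior is $\Pi_n^{(\eta)}(d\theta)\propto e^{-\eta nR_n(\theta)}\,\Pi(d\theta)$, and its $100(1-\alpha)\%$ credible region is
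$$C_\alpha^{(\eta)}(T^n)=\bigl\{\vartheta:\ \Pi_n^{(\eta)}\{\theta:R_n(\theta)\ge R_n(\vartheta)\}>\alpha\bigr\}. \tag{1}$$
This is the highest posterior density region with the density taken relative to the prior, and so the usual one when the prior is flat. It shrinks as $\eta$ grows.

Let $\tilde T^n$ be an iid sample from $\mathbb P_n$. The true and bootstrap coverage functions are
$$c_\alpha(\eta)=\mathsf P\{\theta^\star\in C_\alpha^{(\eta)}(T^n)\},\qquad \hat c_\alpha(\eta)=\mathsf P\{\hat\theta_n\in C_\alpha^{(\eta)}(\tilde T^n)\mid T^n\}.$$
The oracle and GPC learning rates are
$$\eta_n^\star=\sup\{\eta\in[0,1]:c_\alpha(\eta)\ge1-\alpha\},\qquad \hat\eta_n=\sup\{\eta\in[0,1]:\hat c_\alpha(\eta)\ge1-\alpha\}, \tag{2}$$
with $\sup\emptyset=0$. The cap at 1 could be any positive constant. Thus $\hat\eta_n$ is the value that the algorithm targets, free of Monte Carlo error. Our subject is the actual error probability
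$$e_n(\alpha)=\mathsf P\{\theta^\star\notin C_\alpha^{(\hat\eta_n)}(T^n)\}.$$

### 2.3 Illustrations

Let $T=(X,V,Y)$, with $X\in\mathbb R$, $V\in\mathbb R^q$ and $Y\in\{-1,1\}$, and take
$$\ell_\theta(T)=1\{Y\ne\operatorname{sign}(X-\theta^\top V)\}.$$
Write $U=X-\theta^{\star\top}V$. Suppose that $\mathsf E(Y\mid X,V)=\zeta(U)$, where $u\zeta(u)>0$ for $u\neq0$ and
$$\zeta(u)\sim\pm c_\pm|u|^\gamma\quad\text{as }u\to0\pm,\qquad \gamma,c_\pm>0.$$
We consider two cases.

- **MCID problems.** Here $q=1$, $V\equiv1$, and $U$ has a bounded density that is continuous and positive at 0.
- **Gaussian classification problems.** Here $(X,V)$ is centered Gaussian with any nonsingular covariance, and $c_+=c_-$. Logistic and probit data have $\gamma=1$.

Let $p(u\mid V)$ be the conditional density of $U$. The excess risk is $\mathsf E\int_0^{(\theta-\theta^\star)^\top V}\zeta(u)p(u\mid V)\,du$, and we may take $F_\delta=1\{|U|\le\delta|V|\}$. Dominated convergence and compactness of $\Theta$ give C1–C3 with $a=1+\gamma$, $b=\frac12$, and
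$$D(h)=a^{-1}\mathsf E\bigl[p(0\mid V)\{c_+(h^\top V)_+^a+c_-(h^\top V)_-^a\}\bigr],\qquad d^2(h,h')=\mathsf E\bigl[p(0\mid V)\,|(h-h')^\top V|\bigr].$$
So $\rho=(1+\gamma)/(1+2\gamma)$, which is $2/3$ when $\gamma=1$.

In the Gaussian case, $V$ given $U=0$ is centered Gaussian. After a linear change of coordinates, therefore, $D(h)\propto|h|^a$ and $d^2(h,h')\propto|h-h'|$.

## 3 Asymptotic theory

### 3.1 Objectives and general strategy

Since the regions (1) are nested, each point has a *critical learning rate* at which it leaves the region. The oracle takes a quantile of the critical rate of $\theta^\star$, while GPC takes a bootstrap quantile of the critical rate of $\hat\theta_n$. We compare the two in a Gaussian limit.

Let $G$ and $G'$ be independent centered Gaussian processes on $\mathbb R^q$ that vanish at 0 and have increment variance $d^2$. Put
$$Z=G-D,\qquad \hat h=\arg\max Z,\qquad Z^*=Z+G'.$$
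For a function $g$, let $\mu_{\beta,g}$ be the probability measure with Lebesgue density proportional to $e^{\beta g}$, and define
$$B_\alpha(g,x)=\sup\bigl\{\beta>0:\mu_{\beta,g}\{g\le g(x)\}>\alpha\bigr\}\in(0,\infty].$$
Set $B=B_\alpha(Z,0)$ and $B^*=B_\alpha(Z^*,\hat h)$. Call $x$ an $\alpha$-quantile of a law $\nu$ on $[0,\infty]$ if $\nu[0,x)\le\alpha\le\nu[0,x]$. Let $[Q_-,Q_+]$ be the set of conditional $\alpha$-quantiles of $B^*$ given $G$.

**Theorem 1.** *Every limit point of $n^{1-\rho}\eta_n^\star$ is an $\alpha$-quantile of $B$. For every open interval $I$,*
$$\liminf_n\mathsf P(n^{1-\rho}\hat\eta_n\in I)\ge\mathsf P([Q_-,Q_+]\subset I).$$
*Moreover,*
$$\mathsf P(B<Q_-)\le\liminf_n e_n(\alpha)\le\limsup_n e_n(\alpha)\le\mathsf P(B\le Q_+).$$

*Proof.* See Appendix A.1. ∎

This reduction uses familiar ideas. In the cube-root case, $Z$ comes from Kim and Pollard (1990), $Z^*$ from Abrevaya and Huang (2005), and $\mu_{\beta,Z}$ from Jun et al. (2015).

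In the problems of Section 2.3, the quantile of $B$ is unique and finite (Lemma 8). For the MCID with $\gamma=1$, the oracle rate is therefore asymptotic to a constant times $n^{-1/3}$. This explains the figure mentioned in Section 1.

A short calculation indicates what goes wrong. Homogeneity gives
$$Z^*(2^{1/(2a-2b)}\,\cdot\,)\overset{d}{=}2^\rho Z(\cdot). \tag{3}$$
Since $G'(\hat h)$ has mean zero, it follows that
$$\mathsf E\{\max Z^*-Z^*(\hat h)\}=(2^\rho-1)\,\mathsf E\{\max Z-Z(0)\}.$$
When $\rho<1$, the target of the bootstrap looks closer to optimal, on average, than the real target does. Coverage depends on more than averages, and the next two results determine the effect on it.

### 3.2 High confidence levels

**Theorem 2.** *Under C1–C4, as $\alpha\to0$,*
$$\alpha^{\rho+o(1)}\le\liminf_n e_n(\alpha)\le\limsup_n e_n(\alpha)\le\alpha^{1/4+o(1)}.$$
*For every $\kappa>1/4$, there is an MCID problem with $\liminf_ne_n(\alpha)\ge\alpha^\kappa$ for all small $\alpha$. In MCID problems, both lower bounds also hold if equal-tailed credible intervals replace (1) throughout.*

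*Proof.* See Appendix A.2. ∎

So the ratio of actual to nominal error is unbounded in every problem satisfying C1–C4. The exponent in the lower bound is the exponent of the excess risk rate: in cube-root problems, $\alpha$ becomes at least $\alpha^{2/3+o(1)}$.

The upper bound is a guarantee that survives the inconsistency of the bootstrap. On the scale of normal quantiles, it says that a claim of $z$ standard errors, for large $z$, is always worth at least about $z/2$.

### 3.3 Many parameters

At a fixed level, one might hope that the error is small enough to ignore. The next result rules this out when there are many parameters. Define
$$\Lambda(\rho)=\frac1{2^\rho-1}\left\{\frac{32\rho^3}{27(2\rho-1)^2}\right\}^{\rho/2}.$$
Both factors exceed 1 for $\rho\in(\frac12,1)$.

**Theorem 3.** *Fix $\gamma>0$, $\alpha\in(0,1)$ and $\epsilon>0$. There are $C,c>0$, depending only on these three numbers, such that in every Gaussian classification problem with exponent $\gamma$ and dimension $q$,*
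$$\limsup_n\mathsf P\{\theta^\star\in C_\alpha^{(\hat\eta_n)}(T^n)\}\le Ce^{-cq}$$
*and*
$$\limsup_n\mathsf P\{|\hat\eta_n/\eta_n^\star-\Lambda(\rho)|>\epsilon\}\le Ce^{-cq}.$$

*Proof.* See Appendix A.3. ∎

For logistic or probit data, the factor is
$$\Lambda(\tfrac23)=\frac{(256/81)^{1/3}}{2^{2/3}-1}\approx2.498,$$
whatever the level, the prior, the signal strength or the feature covariance.

This failure differs from those in El Karoui and Purdom (2018), where $q$ is comparable to $n$. For smooth criteria, multiplier bootstrap likelihood regions are valid under suitable conditions when $q^3/n$ is small (Spokoiny and Zhilova 2015). Here $n$ may be arbitrarily large relative to $q$.

The proof uses the fact that $G$, restricted to a sphere, is a spherical spin glass. That connection is described by Klimovsky (2012), following replica calculations for random potentials by Mézard and Parisi (1991) and Fyodorov and Sommers (2007). We derive the free energy we need from the theorem of Talagrand (2006) and Chen (2013), and then use it to locate the two learning rates.

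## 4 Learning rate selection

The posterior can be calibrated if the resampling scheme is changed. For $m<n$, define $\hat\eta_{n,m}$ as in (2), but draw a subsample of size $m$ without replacement and form its own Gibbs posterior, with $m$ in the exponent. The target remains $\hat\theta_n$. With $m_1=\lceil n^{1/3}\rceil$ and $m_2=\lceil n^{2/3}\rceil$, put
$$\tilde\eta_n=\hat\eta_{n,m_2}^2/\hat\eta_{n,m_1},$$
taking $\tilde\eta_n=1$ if the denominator vanishes.

**Theorem 4.** *In every MCID or Gaussian classification problem, and for every $\alpha\in(0,1)$, we have $\tilde\eta_n/\eta_n^\star\to1$ in probability and*
$$\mathsf P\{\theta^\star\in C_\alpha^{(\tilde\eta_n)}(T^n)\}\to1-\alpha.$$

*Proof.* See Appendix A.4. ∎

The rule requires neither $\gamma$ nor a density estimate. It adapts the subsampling method of Politis and Romano (1994), and the use of several subsample sizes to handle an unknown rate is due to Bertail et al. (1999).

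## 5 Further details

### 5.1 Things we did not prove

In Theorems 2 and 3, the limit in $n$ is taken first, and the constants are not explicit. The theorems do not give the coverage of a 90% or 95% interval for a single parameter, so they are compatible with the favorable simulations cited above. Theorem 3 concerns the joint region (1), and makes no claim about credible ellipsoids or marginal intervals. We have not studied the finite-sample performance of $\tilde\eta_n$.

### 5.2 Open problems

- Does the calibrated region (1) undercover at every level and in every dimension when $\rho<1$?
- What is the exact error exponent for the MCID with $\gamma=1$? Theorem 2 confines it to $[1/4,2/3]$.
- How quickly may $q$ grow with $n$ in Theorem 3?

## 6 Conclusion

At slow rates, matching bootstrap coverage to the nominal level does not calibrate a Gibbs posterior. The discrepancy can be hard to see with one parameter and a conventional level, but it is polynomial in $\alpha$ at high confidence, and it can remove nearly all coverage when there are many parameters. In the classification problems studied here, a scalar learning rate still suffices for exact asymptotic coverage, and subsampling finds it.

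## A Proofs

We use one scaling fact repeatedly. The quantity $B_\alpha$ is unchanged by linear changes of coordinates, and $B_\alpha(cg,x)=B_\alpha(g,x)/c$ for $c>0$. Since $a\ne b$, homogeneity shows that replacing $(G,G',D)$ by $(c_1G,c_1G',c_2D)$, for any $c_1,c_2>0$, multiplies $(B,B^*,Q_-,Q_+)$ in law by one common constant. Such a *rescaling* does not affect their order or ratios.

### A.1 Proof of Theorem 1

For $h\in H_n=(\Theta-\theta^\star)/\varepsilon_n$, put $f_{n,h}=\varepsilon_n^{-b}(\ell_{\theta^\star}-\ell_{\theta^\star+\varepsilon_nh})$ and
$$Z_n(h)=n^{1/2}\,\mathbb P_nf_{n,h}=n^\rho\{R_n(\theta^\star)-R_n(\theta^\star+\varepsilon_nh)\}.$$
Define $Z_n^*$ by the same formula using a bootstrap sample. In these coordinates, the Gibbs posterior reweights the prior by $e^{\beta Z_n}$, where $\beta=n^{1-\rho}\eta$.

**Lemma 1.** *For any fixed number $l$ of conditionally independent bootstrap samples, $(Z_n,Z_n^{*1},\dots,Z_n^{*l})$ converges in law, uniformly on compacts, to $(Z,Z+G^1,\dots,Z+G^l)$, where the $G^j$ are independent copies of $G$. For some $c>0$,*
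$$\sup_{h\in H_n}\{\max(Z_n(h),Z_n^*(h))+c|h|^a\}=O_P(1). \tag{4}$$
*Almost surely, $G$ is continuous and is $o(|h|^a)$ at infinity, $Z$ has a unique maximizer, and all sets $\{Z=y\}$ and $\{Z^*=y\}$ are Lebesgue-null.*

*Proof.* Let $\mathbb G_n$ and $\mathbb G_n^*$ be the empirical and bootstrap empirical processes. Then $Z_n(h)=\mathbb G_nf_{n,h}-D_n(h)$, where $D_n\to D$ locally uniformly and $D_n(h)\gtrsim|h|^a$. Also $Z_n^*(h)-Z_n(h)=\mathbb G_n^*f_{n,h}$.

For a VC class with envelope $F$, the expected supremum of the empirical process is at most a constant times $(PF^2)^{1/2}$ (van der Vaart and Wellner 1996, Theorem 2.14.1). Applying this under $P$, and conditionally under $\mathbb P_n$, gives
$$\mathsf E\sup_{|h|\le r}\bigl(|\mathbb G_nf_{n,h}|+|\mathbb G_n^*f_{n,h}|\bigr)\lesssim r^b.$$
Fix $b'\in(b,a)$. Summing over dyadic $r$ shows that both processes are bounded by $O_P(1)(1+|h|^{b'})$. This proves (4), and the same bound passes to the limit process.

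On $|h|\le r$, the functions $f_{n,h}$ have envelopes that are bounded in $L_2(P)$. These envelopes are also uniformly $O(\varepsilon_n^{-b})=o(n^{1/2})$, because $a>2b$. Condition C3 gives $L_2$ equicontinuity and convergence of covariances. The central limit theorem for changing classes (ibid., Theorem 2.11.22) therefore gives $\mathbb G_nf_{n,\cdot}\Rightarrow G$, with continuous limit.

That theorem also applies to $n^{-1/2}\sum_i(N_{ij}-1)f_{n,h}(T_i)$, where the $N_{ij}$ are iid Poisson(1). These $l$ processes are uncorrelated with one another and with $\mathbb G_nf_{n,\cdot}$. This proves the joint convergence when each bootstrap sample has a Poisson($n$) size $N$.

Adding or removing $k=|N-n|=O_P(n^{1/2})$ draws changes the bootstrap process by
$$\pm\{(k/n)Z_n(h)+(k/n)^{1/2}\,\mathbb G_k^*f_{n,h}\},$$
where $\mathbb G_k^*$ is the empirical process of $k$ draws from $\mathbb P_n$. By the maximal inequality, this is $o_P(1)$ on compacts.

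A continuous Gaussian process with nondegenerate increments almost surely has at most one maximizer (Kim and Pollard 1990, Lemma 2.6). Finally, $\mathsf E\iint1\{Z(h)=Z(h')\}\,dh\,dh'=0$, which makes all the sets $\{Z=y\}$ null simultaneously. The same holds for $Z^*$. ∎

**Lemma 2.** *Let $g_n\to g$ locally uniformly, with $g_n\le A-c|h|^a$, where $g$ is continuous and all sets $\{g=y\}$ are null. Let $\pi_n\ge0$ be uniformly bounded and converge pointwise to a positive constant. Put $\mu_{n,\beta}(dh)\propto e^{\beta g_n(h)}\pi_n(h)\,dh$.*

*For each $\beta>0$, $\mu_{n,\beta}\to\mu_{\beta,g}$ in total variation, and $\mu_{n,\beta}\{g_n\le y_n\}\to\mu_{\beta,g}\{g\le y\}$ whenever $y_n\to y$. If $x_n\to x$, then*
$$\sup\bigl\{\beta>0:\mu_{n,\beta}\{g_n\le g_n(x_n)\}>\alpha\bigr\}\to B_\alpha(g,x).$$

*Proof.* The first two claims follow by dominated convergence. For the last, write
$$\frac{\mu_{\beta,g}\{g>y\}}{\mu_{\beta,g}\{g\le y\}}=\frac{\int_{g>y}e^{\beta(g-y)}}{\int_{g\le y}e^{\beta(g-y)}}.$$
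These odds are nondecreasing in $\beta$, as are those for $\mu_{n,\beta}$. If $y<\max g$, they increase continuously and strictly from 0 to $\infty$. If $y=\max g$, they vanish. Pointwise convergence therefore implies convergence of the crossing points. ∎

Let $B_n$ be $n^{1-\rho}$ times the supremum of those $\eta\in[0,1]$ for which $\theta^\star\in C_\alpha^{(\eta)}(T^n)$. Define $B_n^*$ likewise from $\hat\theta_n$ and $\tilde T^n$, and let $\nu_n$ be its conditional law given the data.

Pass to subsequences on which the suprema in (4) also converge in law, and take almost sure representations. The maximizer $(\hat\theta_n-\theta^\star)/\varepsilon_n$ of $Z_n$ then converges to $\hat h$. Lemmas 1 and 2 give, for every $l$,
$$(B_n,B_n^{*1},\dots,B_n^{*l})\Rightarrow(B,B^{*1},\dots,B^{*l}).$$
Hence $\mathsf E\{f_0(B_n)\prod_j\nu_nf_j\}$ converges for all continuous $f_0,\dots,f_l$ on $[0,\infty]$. By the Stone–Weierstrass theorem, $(B_n,\nu_n)\Rightarrow(B,\nu)$, where $\nu$ is the law of $B^*$ given $G$.

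By nesting, $n^{1-\rho}\eta_n^\star$ is an $\alpha$-quantile of $B_n$, and $\hat\beta_n=n^{1-\rho}\hat\eta_n$ is an $\alpha$-quantile of $\nu_n$. The relation "$x$ is an $\alpha$-quantile of $\nu$" is closed. So every subsequential limit of $(B_n,\nu_n,\hat\beta_n)$ has its last coordinate in $[Q_-,Q_+]$. Finally, noncoverage is implied by $B_n<\hat\beta_n$ and implies $B_n\le\hat\beta_n$. The portmanteau theorem completes the proof. ∎

### A.2 Proof of Theorem 2

The strategy is to reduce the comparison of $B$ and $Q_\pm$ to a deterministic inequality. Put $L=\log(1/\alpha)$ and $\tau=(2L)^{-1/2}$, and rescale so that $Z=\tau G-D$ and $Z^*=Z+\tau G'$.

Let $\mathbb B$ be the separable Banach space of continuous functions with $f(0)=0$ and $f(h)=o(|h|^a)$ at infinity, normed by $\|f\|=\sup_h|f(h)|/(1+|h|^a)$. Then $G$ is a Gaussian element of $\mathbb B$. With $\sigma(h)=d(h,0)$, its covariance is
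$$K(h,h')=\tfrac12\{\sigma^2(h)+\sigma^2(h')-d^2(h,h')\}.$$
Let $\mathbb H$ be its reproducing kernel Hilbert space, whose unit ball $\mathbb H_1$ is compact in $\mathbb B$, and let $m_0$ be a median of $\|G\|$. The Cameron–Martin and Borell inequalities (van der Vaart and van Zanten 2008, Section 5) give
$$\mathsf P(\|\tau G-k\|\le\delta)\ge\tfrac12\alpha^{\|k\|_{\mathbb H}^2}\qquad(k\in\mathbb H,\ \delta\ge\tau m_0), \tag{5}$$
$$\mathsf P\{\operatorname{dist}(\tau G,r\mathbb H_1)>\tau m_0\}\le\alpha^{r^2}\qquad(r>0). \tag{6}$$

In the next two lemmas, $\alpha\to0$ along a sequence, $f_\alpha\to f$ in $\mathbb B$, and $x_\alpha\to x$. Write $g_\alpha=f_\alpha-D$ and $g=f-D$.

**Lemma 3.** *If $z>0$ and $y_\alpha\to y\le\max g$, then*
$$\mu_{L/z,\,g_\alpha}\{g_\alpha\le y_\alpha\}=\alpha^{(\max g-y)/z+o(1)}. \tag{7}$$
*Consequently, $L/B_\alpha(g_\alpha,x_\alpha)\to\max g-g(x)$.*

*Proof.* With $\beta=L/z$, we claim that
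$$\beta^{-1}\log\int e^{\beta g_\alpha}\to\max g,\qquad\beta^{-1}\log\int_{g_\alpha\le y_\alpha}e^{\beta g_\alpha}\to y.$$
The upper bounds hold because $\int e^{g_\alpha}$ stays bounded and $\max g_\alpha\to\max g$. For the lower bounds, integrate over $\{g>\max g-\epsilon\}$ and $\{y-2\epsilon<g<y-\epsilon\}$, respectively. Both sets are open, bounded and nonempty. This proves (7). For the last claim, take $y_\alpha=g_\alpha(x_\alpha)$ and compare the exponent in (7) with 1. ∎

Define
$$\Gamma_r(g,x)=\max_h\{r\,d(h,x)+g(h)-g(x)\}.$$
This is finite and convex in $r$, and hence continuous.

**Lemma 4.** *If $Q_\alpha$ is any $\alpha$-quantile of $B_\alpha(g_\alpha+\tau G',x_\alpha)$, then $L/Q_\alpha\to\Gamma_1(g,x)$.*

*Proof.* Put $J_\alpha(k)=L/B_\alpha(g_\alpha+k,x_\alpha)$ and $J(k)=\max(g+k)-(g+k)(x)$. By Lemma 3, $J_\alpha(k_\alpha)\to J(k)$ whenever $k_\alpha\to k$, along any subsequence. The reproducing property gives $\sup_{r\mathbb H_1}J=\Gamma_r(g,x)$.

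If $z>\Gamma_1$, choose $r>1$ with $\Gamma_r<z$. By compactness, $J_\alpha<z$ on the $\tau m_0$-neighborhood of $r\mathbb H_1$ for all small $\alpha$. Then (6) gives $\mathsf P\{J_\alpha(\tau G')\ge z\}\le\alpha^{r^2}<\alpha$, so $L/Q_\alpha\le z$.

If $z<\Gamma_1$, choose $k$ with $\|k\|_{\mathbb H}<1$ and $J(k)>z$. For all small $\alpha$, we have $J_\alpha>z$ on a fixed neighborhood of $k$. Then (5) gives $\mathsf P\{J_\alpha(\tau G')>z\}>\alpha$ eventually, so $L/Q_\alpha\ge z$. ∎

**The lower bound.** Suppose that $f\in\mathbb H$, that $g=f-D$ has a unique maximizer $t$, and that
$$\Gamma_1(g,t)<g(t). \tag{8}$$
Along any sequence with $\alpha\to0$ and $f_\alpha\to f$, maximizers of $g_\alpha$ converge to $t$. At $\tau G=f_\alpha$, Lemmas 3 and 4 thus give $L/B\to g(t)$ and $L/Q_-\to\Gamma_1(g,t)$. Hence there is $\delta>0$ such that, for all small $\alpha$, $\|\tau G-f\|\le\delta$ implies $B<Q_-$. By (5) and Theorem 1,
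$$\liminf_ne_n(\alpha)\ge\tfrac12\alpha^{\|f\|_{\mathbb H}^2}. \tag{9}$$

We now construct such an $f$. Let $p=a/(2b)>1$. By homogeneity, $\lambda=\min_{h\ne0}D(h)/\sigma^{2p}(h)$ is positive and is attained along a whole ray. Take $t\neq0$ on that ray and put
$$v=\sigma^2(t),\qquad c=2p\lambda v^{p-1},\qquad f=cK(\cdot,t).$$
The function $x\mapsto cx/2-\lambda x^p$ is maximized at $x=v$. Therefore
$$g(h)\le\tfrac c2\{\sigma^2(h)+v-d^2(h,t)\}-\lambda\sigma^{2p}(h)\le g(t)-\tfrac c2d^2(h,t),$$
where $g(t)=cv\{1-1/(2p)\}=cv/(2\rho)$. So $t$ is the unique maximizer, and
$$\Gamma_1(g,t)\le\max_{x\ge0}(x-cx^2/2)=1/(2c).$$
Thus (8) holds whenever $\|f\|_{\mathbb H}^2=c^2v>\rho$. As $t$ moves along the ray, $c^2v$ takes every positive value. Letting $c^2v\downarrow\rho$ in (9) proves the lower bound.

**The upper bound.** Fix $r<\frac12$. Let $f\in r\mathbb H_1$, so that $|f|\le r\sigma$, and let $t$ be any maximizer of $g=f-D$. If $t\ne0$, then $g(t)<\sigma(t)/2$, and taking $h=0$ gives
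$$\Gamma_1(g,t)\ge\sigma(t)-g(t)>g(t).$$
If $t=0$, then, because $a>b$,
$$\Gamma_1(g,0)\ge\max_h\{(1-r)\sigma(h)-D(h)\}>0=g(0).$$
By Lemmas 3 and 4 and compactness, for all small $\alpha$ we have $Q_+<B$ whenever $\operatorname{dist}(\tau G,r\mathbb H_1)\le\tau m_0$. Now (6) and Theorem 1 give $\limsup_ne_n(\alpha)\le\alpha^{r^2}$. Let $r\uparrow\frac12$.

**Sharpness.** Consider an MCID problem with $a>3$. For any $\lambda>0$, rescale so that $G$ is standard two-sided Brownian motion and $D(h)=\lambda(h_+^a+ch_-^a)/a$, where $c=c_-/c_+$. Take $f(h)=\lambda\min(h_+,1)$. Then $\|f\|_{\mathbb H}=\lambda$, and $g$ has the unique maximizer $t=1$, with $g(1)=\lambda(1-1/a)$.

Choose $c$ so large that $cx^a/a\ge x-1/a$ for all $x\ge0$. Together with $x^a/a\ge x-1$, this gives $g(h)\le\lambda(1+1/a-|h-1|)$ for all $h$. Hence
$$2g(1)-g(h)\ge\lambda(1-3/a+|h-1|)\ge2\lambda(1-3/a)^{1/2}\,d(h,1).$$
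So (8) holds if $\lambda^2>1/\{4(1-3/a)\}$. For large $a$ we may also take $\lambda^2<\kappa$, and (9) gives the claim.

**Equal-tailed intervals.** Such an interval contains a point when the posterior mass on each side of it exceeds $\alpha/2$. In an MCID problem, take $f$ from either construction above and assume, by reflection, that $t>0$. Then $f=0$ on $(-\infty,0]$, so $\max_{h\le0}g=0$.

Fix $z\in(\Gamma_1(g,t),g(t))$ and $r>1$ with $\Gamma_r(g,t)<z$, and put $\beta=L/z$. We claim that there is $\delta>0$ such that, for small $\alpha$, $\|\tau G-f\|\le\delta$ implies
$$\mu_{\beta,Z}\{Z\le\max_{h\le0}Z(h)\}<\alpha/2, \tag{10}$$
$$\mathsf P\bigl[\min\{\mu_{\beta,Z^*}(-\infty,\hat h],\ \mu_{\beta,Z^*}[\hat h,\infty)\}\le\alpha/2\ \big|\ G\bigr]<\alpha. \tag{11}$$
Inequality (10) follows from (7). For (11), consider paths with $\tau G\to f$ and $\tau G'\to k\in r\mathbb H_1$, and define $J$ as in Lemma 4 with $x=t$. Integrating over short intervals on either side of $t$ shows that both tails have mass at least $\alpha^{J(k)/z+o(1)}$. This eventually exceeds $\alpha$, since $J(k)\le\Gamma_r<z$. Compactness and (6) give (11).

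Undo the rescaling. As in Appendix A.1, the finite-sample versions of the mass in (10) and of the conditional law in (11) converge jointly, and the two inequalities define an open set. Their finite-sample versions therefore hold with lower limiting probability at least $\frac12\alpha^{\|f\|_{\mathbb H}^2}$.

On that event, (11) gives $n^{1-\rho}\hat\eta_n\ge\beta$. The mass in (10) is nonincreasing in $\beta$ and bounds the posterior mass of $\{\theta\le\theta^\star\}$. So the calibrated interval misses $\theta^\star$, and (9) holds again. ∎

### A.3 Proof of Theorem 3

We show that $Z/q$ concentrates under $\mu_{\beta,Z}$ at an explicit value, and then read off both critical rates. After rescaling,
$$Z(h)=\sqrt q\,W(h)-q|h|^a/a,\qquad Z^*=Z+\sqrt q\,W',$$
where $W$ and $W'$ are independent Lévy Brownian motions, with increment variance $|h-h'|$. Here $a>1$ and $1/\rho=2-1/a$.

Call an event *overwhelming* if its complement has probability at most $Ce^{-cq}$. Write $X_q\approx x$ if $\{|X_q-x|\le\epsilon\}$ is overwhelming for each $\epsilon>0$.

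We use two standard facts about $\log\int e^X\,d\nu$, for a centered Gaussian process $X$ and a probability measure $\nu$ (Panchenko 2013, Chapter 1). First, it deviates from its mean by more than $x$ with probability at most $2\exp\{-x^2/(4\sup\operatorname{Var}X)\}$. Second, by Gaussian interpolation, changing the covariance uniformly by at most $\delta$ changes its mean by at most $\delta$.

We also use the Crisanti–Sommers formula (Chen 2013, Theorem 1, with Talagrand 2006, Theorem 4.1). Let $\varsigma$ be the uniform distribution on the unit sphere of $\mathbb R^q$. Let $X$ be centered Gaussian with covariance $q\xi(h^\top h')$ on that sphere, where $\xi$ is a polynomial with nonnegative coefficients. Then
$$\lim_q\frac1q\mathsf E\log\int e^X\,d\varsigma=\frac12\inf_\omega\left\{\int_0^1\xi'(x)\omega(x)\,dx+\int_0^{x_0}\frac{dx}{\int_x^1\omega}+\log(1-x_0)\right\}. \tag{12}$$
The infimum is over distribution functions $\omega$ on $[0,1]$ with $\omega(x_0)=1$ for some $x_0<1$. A constant term in $\xi$ affects neither side.

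Put $c_0=(32/27)^{1/2}$ and
$$\chi(w)=\begin{cases}\frac12\,3^{3/2}(w-1)w^{-3/2},&1<w\le3,\\ 1,&w>3.\end{cases}$$
The function $\chi$ is continuous and increases strictly from 0 to 1 on $(1,3]$.

**Lemma 5.** *For $s>0$, the limit $\psi(s)=\lim_qq^{-1}\mathsf E\log\int e^{s\sqrt qW}d\varsigma$ exists and is continuously differentiable. It satisfies $s\psi'(s)=2(w-1)$, where $w>1$ solves $s^2=c_0\chi(w)w^2$.*

*Proof.* Here $\xi(x)=s^2\{1-\sqrt{(1-x)/2}\}$, whose power series has nonnegative summable coefficients. Truncating the series changes each side of (12) by at most half the sum of the omitted coefficients. On the left, this follows from Jensen's inequality and is uniform in $q$. So (12) applies to $\xi$.

Put $\lambda=s^2/(2\sqrt2)$ and $\varphi(y)=\int_{1-y}^1\omega$. The admissible $\varphi$ are the concave nondecreasing functions on $[0,1]$ that equal $y$ near 0. Then $2\psi(s)=\inf_\varphi S(\varphi)$, where
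$$S(\varphi)=\int_0^1\Bigl(\lambda y^{-1/2}\varphi'+\frac1\varphi-\frac1y\Bigr)dy=\lambda\varphi(1)+\int_0^1\Bigl(\frac\lambda2y^{-3/2}\varphi+\frac1\varphi-\frac1y\Bigr)dy.$$
If $\varphi(1)=c$, then $\varphi\le\min(y,c)$. Under that bound, the last integrand is minimized pointwise by the admissible function
$$\varphi_c(y)=\min\{y,\ (2/\lambda)^{1/2}y^{3/4},\ c\}.$$
Let $\bar S(c)$ be $\lambda c$ plus the last integral evaluated at $\varphi_c$. Then $S(\varphi)\ge\bar S(c)\ge S(\varphi_c)$, so it suffices to minimize $\bar S$. Its derivative,
$$\bar S'(c)=\lambda-\int_c^1\bigl(c^{-2}-\tfrac\lambda2y^{-3/2}\bigr)_+\,dy,$$
is nondecreasing. Direct substitution locates its zero in two cases.

- If $\lambda\le2\sqrt3$, the zero is the $c\in[\frac13,1)$ with $\lambda=(1-c)c^{-3/2}$. Here $\varphi_c=\min(y,c)$, and $\lambda\int_0^1y^{-1/2}\varphi_c'=2\lambda\sqrt c$.
- If $\lambda>2\sqrt3$, the zero is $c=(2/\lambda)^{1/2}3^{-3/4}<\frac13$. The three pieces of $\varphi_c$ meet at $4/\lambda^2$ and $\frac13$, and $\lambda\int_0^1y^{-1/2}\varphi_c'=3^{3/4}\sqrt{2\lambda}-2$.

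In both cases, $w=1/c$ satisfies $s^2=c_0\chi(w)w^2$ and $\lambda\int_0^1y^{-1/2}\varphi_c'=2(w-1)$.

As an infimum of affine functions of $\lambda$, the function $2\psi$ is concave in $\lambda$. It has the continuous supergradient $2(w-1)/\lambda$, so it is differentiable. Since $s\,\partial_s=2\lambda\,\partial_\lambda$, the claim follows. ∎

Let $v_q$ be the volume of the unit ball, and put $\Phi_q(\beta)=q^{-1}\log\{v_q^{-1}\int e^{\beta Z}\}$.

**Lemma 6.** *For $\beta>0$,*
$$\Phi_q(\beta)\approx\phi(\beta):=\max_{r>0}\{\log r+\psi(\beta\sqrt r)-\beta r^a/a\}. \tag{13}$$
*The function $\phi$ is convex and differentiable, with*
$$u(\beta):=\phi'(\beta)=\frac{w/\rho-2}{\beta},\qquad\text{where }\beta=w\{c_0\chi(w)\}^\rho. \tag{14}$$
*For every $\epsilon>0$, we have $\mu_{\beta,Z}\{|Z/q-u(\beta)|>\epsilon\}\approx0$.*

*Proof.* The expectation of $v_q^{-1}\int_{|h|>r_*}e^{\beta Z}$ is
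$$\int_{r_*}^\infty qr^{q-1}e^{q(\beta^2r/2-\beta r^a/a)}\,dr.$$
Since $a>1$, this decays at any prescribed exponential rate if $r_*$ is large. By Markov's inequality, we may discard this region.

Split the rest into annuli with outer radii $r_j=j\delta$. The $j$th annulus has volume between $v_qr_j^q/j$ and $v_qr_j^q$. On it, the covariances of $W(h)$ and $W(r_jh/|h|)$ differ by at most $2\delta$. Apply the two Gaussian facts and Lemma 5. With overwhelming probability, $q^{-1}\log(v_q^{-1}\int e^{\beta Z})$, with the integral taken over this annulus, is within $C_{\beta,r_*}\delta$ of the objective in (13) at $r_j$. The number of annuli does not depend on $q$, and $\delta$ is arbitrary. This proves (13). Convexity is inherited from $\Phi_q$.

Let $w$ correspond to $s=\beta\sqrt r$ as in Lemma 5. The derivative of the objective in $\log r$ is $w-\beta r^a$. The ratio
$$\frac{w}{\beta r^a}=\beta^{2a-1}\{c_0\chi(w)\}^{-a}w^{1-2a}$$
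decreases strictly from $\infty$ to 0 as $r$ increases. The maximizer is therefore unique, depends continuously on $\beta$, and satisfies $\beta r^a=w$. This is the second equation in (14). The envelope theorem gives $\beta\phi'(\beta)=2(w-1)-w/a$, which is the first.

Finally, for $x>0$,
$$\mu_{\beta,Z}\{Z/q>u(\beta)+\epsilon\}\le\exp\bigl(q[\Phi_q(\beta+x)-\Phi_q(\beta)-x\{u(\beta)+\epsilon\}]\bigr).$$
For small fixed $x$, this is exponentially small with overwhelming probability. The lower tail is handled with $\beta-x$. ∎

Put $u_\infty=1/(\rho c_0^\rho)$. By (14),
$$u(\beta)=u_\infty-2/\beta\qquad\text{for }\beta\ge3c_0^\rho. \tag{15}$$

**Lemma 7.** $Z^*(\hat h)/q\approx u_\infty$.

*Proof.* Dudley's entropy bound gives, for $\delta\le r$,
$$\mathsf E\sup\{|W(h)-W(h')|:|h|,|h'|\le r,\ |h-h'|\le\delta\}\le C\{q\delta\log(3r/\delta)\}^{1/2}.$$
Take $\delta=r$ and use Gaussian concentration. For all large $r$, the probability that $Z\ge0$ somewhere in $r/2\le|h|\le r$ is at most $\exp(-cqr^{2a-1})$. Summing over dyadic $r$ shows that $\{|\hat h|\le r_*\}$ is overwhelming for a fixed $r_*$.

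Given $\epsilon>0$, the same bounds provide $\delta>0$ such that $Z\ge Z(\hat h)-q\epsilon$ on the $\delta$-ball around $\hat h$, with overwhelming probability. On that event,
$$Z(\hat h)/q\le\epsilon+\{\Phi_q(\beta)-\log\delta\}/\beta.$$
In the other direction, Lemma 6 gives $Z(\hat h)/q\ge u(\beta)-\epsilon$ with overwhelming probability. By (15), both $u(\beta)$ and $\phi(\beta)/\beta$ tend to $u_\infty$ as $\beta\to\infty$. Hence $Z(\hat h)/q\approx u_\infty$.

Given $W$, the variable $\{Z^*(\hat h)-Z(\hat h)\}/q$ is centered normal with variance $|\hat h|/q$. The claim follows. ∎

By (14), $u$ changes sign exactly where $w=2\rho$. Since $Z(0)=0$, Lemma 6 gives
$$B\approx\beta_1:=2\rho\{c_0\chi(2\rho)\}^\rho.$$

By (3) and Lemma 6, $Z^*/q$ concentrates under $\mu_{\beta,Z^*}$ at $2^\rho u(2^\rho\beta)$, which is nondecreasing in $\beta$. Put
$$\beta_2=\frac{2\rho c_0^\rho}{2^\rho-1}.$$
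The function $2\rho/(1-2^{-\rho})$ is increasing and equals $2+\sqrt2$ at $\rho=\frac12$, so $2^\rho\beta_2>3c_0^\rho$. Near $\beta_2$, equation (15) therefore gives
$$2^\rho u(2^\rho\beta)=2^\rho u_\infty-2/\beta,$$
which crosses $u_\infty$ strictly at $\beta_2$. With Lemma 7, this yields $B^*\approx\beta_2$.

Markov's inequality, applied to $\mathsf P(|B^*-\beta_2|>\epsilon\mid W)$, now gives $Q_\pm\approx\beta_2$. Finally,
$$\frac{\beta_2}{\beta_1}=\frac{1}{(2^\rho-1)\chi(2\rho)^\rho}=\Lambda(\rho)>1.$$
So $\{B<Q_-\}$ is overwhelming, and the $\alpha$-quantiles of $B$ tend to $\beta_1$ as $q\to\infty$. Both assertions follow from Theorem 1, after enlarging $C$ to cover small $q$. ∎

### A.4 Proof of Theorem 4

**Lemma 8.** *In the problems of Section 2.3, $B$ is finite almost surely, and its distribution function is continuous and strictly increasing on $(0,\infty)$.*

*Proof.* We may take $G$ to be Lévy Brownian motion. Along a ray it is ordinary Brownian motion, so $\max Z>0$ and $B<\infty$ almost surely. Its spectral density is proportional to $|z|^{-q-1}$. Hence $\mathbb H$ contains every smooth compactly supported $k$ with $k(0)=0$, because $\int|\hat k(z)|^2|z|^{q+1}dz<\infty$. These functions are dense in $\mathbb B$, so $G$ has full support in $\mathbb B$.

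For continuity, fix $\beta>0$. Let $k_j\ge0$ be a nonzero smooth function supported in a ball $U_j$ at distance $j$ from the origin. Write $G=G_j+\xi_jk_j$, with $\xi_j$ nondegenerate normal and independent of $G_j$. Given $G_j$, restrict $\xi_j$ to the values for which $Z<0$ on $U_j$. On this set, $\mu_{\beta,Z}\{Z\le0\}$ is strictly increasing in $\xi_j$, so it equals $\alpha$ at most once. Thus
$$\mathsf P(B=\beta)\le\mathsf P(\sup_{U_j}Z\ge0)\to0\qquad\text{as }j\to\infty.$$

For strict increase, put $g_s(h)=s|h|^{1/2}-D(h)$ for $s>0$. By scaling, $B_\alpha(g_s,0)=s^{-2\rho}B_\alpha(g_1,0)$, which takes every positive value. By Lemma 2, the map $f\mapsto B_\alpha(f-D,0)$ is continuous at each function $s|h|^{1/2}$. Full support of $G$ gives the claim. ∎

Let $\beta_\alpha$ be the unique $\alpha$-quantile of $B$. By Theorem 1, $n^{1-\rho}\eta_n^\star\to\beta_\alpha$.

Let $m$ be $m_1$ or $m_2$. A random subsample of size $m$ is, unconditionally, iid from $P$. Let $B_m$ and $\hat B_m$ be its critical rates for $\theta^\star$ and $\hat\theta_n$, each multiplied by $m^{1-\rho}$. Since $(\hat\theta_n-\theta^\star)/\varepsilon_m\to0$ in probability, Lemmas 1 and 2 give $(B_m,\hat B_m)\Rightarrow(B,B)$.

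For continuous $f$ on $[0,\infty]$, the quantity $\mathsf E\{f(B_m)\mid T^n\}$ is a U-statistic of degree $m$, with variance at most $(m/n)\sup f^2\to0$. So the conditional law of $\hat B_m$ converges in probability to the law of $B$. By Lemma 8, $m^{1-\rho}\hat\eta_{n,m}\to\beta_\alpha$ in probability.

Since $m_2^2/m_1\sim n$, it follows that $n^{1-\rho}\tilde\eta_n\to\beta_\alpha$ in probability. The coverage probability therefore tends to $\mathsf P(B>\beta_\alpha)=1-\alpha$. ∎
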